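# Approximate Monotonicity of Balanced Fairness in the Capacity Set

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider processor-sharing queues whose service rates are set by balanced fairness. Enlarging the capacity set can degrade performance, and we ask by how much. For a polymatroid enclosed between two multiples of another, Bonald, Comte, Shah and de Veciana bounded the mean number of jobs at each queue up to a factor $e^\Lambda$, the ratio of the probabilities that the two enclosing systems are empty. We first show that the optimal factor is $1+\Lambda$. We then give a comparison that does not depend on the system size. Let $\mathcal C$ be a polymatroid and $1<a\le b$. If a system has a capacity set between $a\mathcal C$ and $b\mathcal C$, its stationary state can be coupled with that under $\mathcal C$ so that, almost surely, a fraction at least $\log a/\log b$ of its jobs are present in both. The bound on the unmatched fraction is optimal within a factor $b$. For computer clusters we find the exact constant in the corresponding inequality between means. As an application, the poly-symmetric approximation of a randomly assigned cluster has vanishing relative error, summed over the classes, at any fixed load below one, provided the degrees are comparable, superlogarithmic and sublinear.

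**Keywords:** Processor-sharing queues, balanced fairness, polymatroid, stochastic bounds, coupling.

## 1 Introduction

Data networks and computer clusters are often modelled by processor-sharing queues that draw their service rates from a common capacity set. When these rates follow balanced fairness [5], the stationary distribution is explicit and insensitive to the job size distribution. Evaluating it in a large system remains difficult. Exact formulas of polynomial complexity rely on special structure, such as symmetry [16], poly-symmetry [4] or particular assignment graphs [3].

A real system has such a structure only approximately, so it must be compared with a tractable one. One would like a larger capacity set to give better performance. This is false, because a class that gains access to a server can slow down the other users of that server [9]. Bonald, Comte, Shah and de Veciana [4, Theorem 4] proved a substitute. If a polymatroid $\hat{\mathcal C}$ lies between the polymatroids $\mathcal C_\pm=(1\pm\epsilon)\mathcal C$, the mean numbers of jobs at queue $i$ satisfy
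$$
e^{-\Lambda}L_{i,+}\le \hat L_i\le e^{\Lambda}L_{i,-},\qquad \Lambda=\log\frac{\pi_+(0)}{\pi_-(0)},\tag{1}
$$
where $\pi_\pm(0)$ are the probabilities that the enclosing systems are empty. Here $\Lambda$ is at least $2\epsilon$ times the mean total number of jobs under $\mathcal C_+$. The two bounds therefore move apart exponentially as the system grows.

The authors of [4] suggest that tighter bounds may exist in specific scaling regimes. We ask for the worst case over all systems: how far can monotonicity in the capacity set actually fail, at one queue and in the system as a whole?

At one queue, we show that $e^\Lambda$ can be replaced by $1+\Lambda$, and that this is optimal for every $\Lambda$. For the system as a whole, the dependence on size disappears. Suppose that $\mathcal C$ is a polymatroid and $e^{-\epsilon}\mathcal C\subset\hat{\mathcal C}\subset e^{\epsilon}\mathcal C$. Take a margin $\theta>\epsilon$ such that $e^{-\theta}\mathcal C$ is stable. Then the state under $\hat{\mathcal C}$ is dominated, queue by queue, by the state under $e^{-\theta}\mathcal C$ once a fraction at most $2\epsilon/(\theta+\epsilon)$ of its jobs is removed. This fraction is asymptotically optimal as $\theta\to0$, and $\hat{\mathcal C}$ need not be a polymatroid.

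To our knowledge, (1) has not been improved for general polymatroids. The sample-path bounds of [6] need the service rates to be ordered, which an inclusion of capacity sets does not ensure. The comparison results of [17] are built on symmetric polymatroids, and give an asymptotic upper bound on the mean delay of random clusters with a single degree. Our proofs rest on two classical tools, Prékopa's theorem [15] and the four functions theorem [1].

Section 2 sets up the model. Section 3 treats a single queue. Section 4 gives the coupling and applies it to tree data networks and random clusters. Section 5 shows that the bounds are tight, and Section 6 concludes.

## 2 System model

### 2.1 Balanced fairness

The queues are indexed by $I=\{1,\dots,n\}$. Queue $i$ has Poisson arrivals and traffic intensity $\rho_i>0$. A state is a vector $x\in\mathbb N^n$, with set of active queues $I(x)=\{i:x_i>0\}$. We write $|x|=\sum_i|x_i|$ and $x(A)=\sum_{i\in A}x_i$. The operations $x\wedge y$, $x\vee y$, $x^+$ and the order $x\le y$ are componentwise.

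A *capacity set* is a compact convex set $\mathcal C\subset\mathbb R_+^n$ with non-empty interior, such that $0\le\phi'\le\phi\in\mathcal C$ implies $\phi'\in\mathcal C$. Balanced fairness [5] serves queue $i$ at rate $\phi_i(x)=\Phi(x-e_i)/\Phi(x)$, where $\Phi$ vanishes outside $\mathbb N^n$, $\Phi(0)=1$, and
$$
\Phi(x)=\min\{s>0:(\Phi(x-e_i))_{i\in I}\in s\,\mathcal C\},\qquad x\neq0 .
$$
If $\rho$ is in the interior of $\mathcal C$, the system is stable and its stationary state $X$ has distribution
$$
\pi(x)=\frac{w(x)}G,\qquad w(x)=\Phi(x)\rho^x,\qquad G=\sum_x w(x)=\frac1{\pi(0)}.
$$
It satisfies
$$
\pi(x)\phi_i(x)=\rho_i\,\pi(x-e_i),\qquad\text{hence}\qquad \mathbb E[\phi_i(X)]=\rho_i.\tag{2}
$$
We let $L_i=\mathbb E[X_i]$ and $L=\sum_iL_i$. By Little's law, ratios of these quantities at equal traffic are ratios of mean delays. The mean throughput of queue $i$, given that it is active, is $\gamma_i=\rho_i/\mathbb P\{X_i>0\}$.

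Quantities relative to a second capacity set $\hat{\mathcal C}$, under the same traffic, carry a hat. Induction on $|x|$ gives, for $a,b>0$,
$$
a\,\mathcal C\subset\hat{\mathcal C}\ \Rightarrow\ \hat w(x)\le a^{-|x|}w(x),\qquad
\hat{\mathcal C}\subset b\,\mathcal C\ \Rightarrow\ \hat w(x)\ge b^{-|x|}w(x).\tag{3}
$$

We write $X(\theta)$, $G(\theta)$ and $L(\theta)$ for the capacity set $e^\theta\mathcal C$. This dilation has the same effect as multiplying the traffic by $e^{-\theta}$. The function $\log G(\theta)$ is convex with derivative $-L(\theta)$, so
$$
(\theta'-\theta)L(\theta')\le\log\frac{G(\theta)}{G(\theta')}\le(\theta'-\theta)L(\theta),\qquad\theta\le\theta'.\tag{4}
$$

### 2.2 Polymatroid capacity sets

The set $\mathcal C$ is a *polymatroid* if $\mathcal C=\{\phi\ge0:\phi(A)\le\mu(A)\ \forall A\subset I\}$, where the rank function $\mu$ is non-decreasing and submodular with $\mu(\emptyset)=0$. In this case Shah and de Veciana [16] proved that
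$$
\mu(I(x))\,\Phi(x)=\sum_{i\in I(x)}\Phi(x-e_i),\qquad x\ne0.\tag{5}
$$
Since $\phi(x)\in\mathcal C$, it follows that
$$
\sum_i\phi_i(x)=\mu(I(x)),\qquad \phi_i(x)\ge\mu(I(x))-\mu(I(x)\setminus\{i\}).\tag{6}
$$

For $t\in\mathbb R^n$, let
$$
h(t)=\max_{\phi\in\mathcal C}\phi\cdot t=\int_0^\infty\mu(\{i:t_i>s\})\,ds .
$$
The second equality is the greedy formula for polymatroids [8]. The first expression shows that $h$ is convex and non-decreasing. The second shows that $h(t\wedge t')+h(t\vee t')\le h(t)+h(t')$.

Let $\nu$ be Lebesgue measure on $\mathbb R_+$ plus a unit atom at $0$. Define
$$
\mathsf k(0,t)=1_{t=0},\qquad \mathsf k(l,t)=\frac{t^{l-1}}{(l-1)!}\,1_{t>0}\quad(l\ge1).
$$

**Lemma 1.** *If $\mathcal C$ is a polymatroid, then for all $x,y\in\mathbb N^n$,*
$$
\Phi(x)=\int_{\mathbb R_+^n}e^{-h(t)}\prod_{i\in I}\mathsf k(x_i,t_i)\,\nu(dt_i),\tag{7}
$$
$$
w(x)\,w(y)\le w(x\wedge y)\,w(x\vee y).\tag{8}
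$$

The proof is in Appendix A. Formula (7) is an integral form of the order-independent expansion of $\Phi$ recalled in [3]. The same passage from sums over chains to integrals is used for Feynman integrals in [7, 14]. Inequality (8) says that a job added to one queue cannot increase the service rate of another. This is the kind of rate monotonicity studied in [6, 17].

### 2.3 Computer clusters

In a *computer cluster*, server $s$ has capacity $\mu_s$ and class $i$ can use the set of servers $S_i$. The capacity set is the polymatroid in which $\mu(A)$ is the total capacity of $\bigcup_{i\in A}S_i$ [16].

Let $E_s$ be independent exponential variables with rates $\mu_s$, and let $T_i=\min_{s\in S_i}E_s$. This is the Marshall–Olkin distribution [13]. It satisfies $\mathbb P\{T_i>t_i\ \forall i\}=e^{-h(t)}$ for $t\geq0$. Thus (7) reads $\Phi(x)=\mathbb E\big[\prod_iT_i^{x_i}/x_i!\big]$, and summing over $x$ gives
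$$
G=\mathbb E\big[e^{\rho\cdot T}\big],\qquad L_i=\frac{\rho_i}{G}\,\mathbb E\big[T_i\,e^{\rho\cdot T}\big].\tag{9}
$$

## 3 Bounds per queue

The following result limits the harm that additional capacity can do to any given queue.

**Theorem 1.** *Let $\mathcal C\subset\hat{\mathcal C}$ be two polymatroids, let $\rho$ be in the interior of $\mathcal C$, and let $\Lambda=\log(\hat\pi(0)/\pi(0))$. For each $i\in I$,*
$$
\hat L_i\le(1+\Lambda)L_i\qquad\text{and}\qquad\mathbb P\{\hat X_i>0\}\le(1+\Lambda)\,\mathbb P\{X_i>0\}.
$$

*Proof.* Note that $\Lambda\ge0$ by (3). Fix $i$. For $u\ge0$, set $t_i=u$ and let
$$
J(u)=\int_{\mathbb R^{n-1}}e^{-h(t)}\prod_{j\ne i}\rho_je^{\rho_jt_j}\,dt_j .
$$
Multiply (7) by $\rho^x$ and sum over $x_j$ for $j\ne i$. In coordinate $j$ this produces a unit atom at $0$ and the density $\rho_je^{\rho_jt_j}$ on $t_j>0$. The function $h$ is constant in $t_j$ on $t_j\le0$, so the atom can be replaced by the same density on $t_j<0$. Therefore
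$$
G\,\mathbb P\{X_i=0\}=J(0),\qquad G\,\mathbb P\{X_i=l\}=\rho_i^{\,l}\int_0^\infty\frac{u^{l-1}}{(l-1)!}J(u)\,du\quad(l\ge1).\tag{10}
$$
The function $J$ is positive, finite and non-increasing, and $\log J$ is Lipschitz because $h$ is. By Prékopa's theorem [15], a marginal of a log-concave function is log-concave. Hence $J$ is log-concave, and so is $g(u)=e^{\rho_iu}J(u)$.

Define
$$
R(u)=\frac1G\Big(g(u)+\rho_i\int_u^\infty g(v)\,dv\Big).
$$
Summing (10) gives $G\,\mathbb P\{X_i>0\}=\rho_i\int_0^\infty g$ and $GL_i=\rho_i\int_0^\infty(1+\rho_iu)g(u)\,du$. By Fubini's theorem,
$$
R(0)=1,\qquad L_i=\rho_i\int_0^\infty R(u)\,du,\qquad \mathbb P\{X_i>0\}=\rho_i\int_0^\infty e^{-\rho_iu}R(u)\,du.\tag{11}
$$
Almost everywhere $G\,R'(u)=e^{\rho_iu}J'(u)$, so
$$
-\frac{R'(u)}{R(u)}=\frac{-J'(u)/J(u)}{1+\rho_i\int_0^\infty g(u+v)/g(u)\,dv}.
$$
The numerator is non-negative and non-decreasing in $u$. The denominator is non-increasing, since $g$ is log-concave. Thus $R$ is non-increasing and log-concave.

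The same holds for $\hat R$. Since $\hat h\ge h$, we have $\hat g\le g$. Since also $\hat G=e^{-\Lambda}G$, we obtain
$$
\hat R\le\min(1,e^\Lambda R).\tag{12}
$$

Now let $Q$ be a continuous log-concave function on $\mathbb R_+$ with $Q(0)=1$ and finite integral $D$. We use a standard fact of reliability theory [2]. Log-concavity gives $Q(u+v)\le Q(u)Q(v)$. Hence $\bar Q(u)=\int_u^\infty Q$ satisfies $\bar Q\le DQ=-D\bar Q'$, and so $\bar Q(u)\le De^{-u/D}$. Splitting the integral at $\Lambda D$ yields
$$
\int_0^\infty\min(1,e^\Lambda Q)\le\Lambda D+e^\Lambda\bar Q(\Lambda D)\le(1+\Lambda)D .
$$
Apply this to $Q=R$ and to $Q(u)=e^{-\rho_iu}R(u)$. The two claims follow from (11) and (12). ∎

**Corollary 1.** *Let $\mathcal C_-\subset\hat{\mathcal C}\subset\mathcal C_+$ be polymatroids, with $\rho$ in the interior of $\mathcal C_-$, and let $\Lambda=\log(\pi_+(0)/\pi_-(0))$. For each $i\in I$,*
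$$
\frac{L_{i,+}}{1+\Lambda}\le\hat L_i\le(1+\Lambda)L_{i,-},\qquad
\frac{\gamma_{i,-}}{1+\Lambda}\le\hat\gamma_i\le(1+\Lambda)\gamma_{i,+}.
$$

*Proof.* Apply Theorem 1 to each inclusion, noting that $\pi_-(0)\le\hat\pi(0)\le\pi_+(0)$. ∎

These bounds use the same quantities as (1), so they cost nothing more to compute.

## 4 Stochastic bounds

### 4.1 Coupling result

The factor $1+\Lambda$ still grows with the system, and Section 5 shows that this cannot be avoided. However, only a small share of the jobs can be affected. To prove this we use a form of Holley's inequality [11] that has no hypothesis.

**Lemma 2.** *For any two distributions $p,q$ on $\mathbb N^n$, there is a coupling $(Y,Z)$ of $p$ and $q$ such that, almost surely,*
$$
Y\le Z\qquad\text{or}\qquad p(Y)\,q(Z)>p(Y\wedge Z)\,q(Y\vee Z).
$$

The proof adapts the classical derivation of Holley's inequality from the four functions theorem. Other links between that theorem and couplings are studied in [10].

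*Proof.* Let $\mathcal R$ be the set of pairs $(y,z)$ satisfying one of the two conditions. By Strassen's theorem [18], a coupling supported on $\mathcal R$ exists if $p(U)+q(V)\le1$ whenever $U\times V$ is disjoint from $\mathcal R$.

Take such sets, with $y\in U$ and $z\in V$. Since $y\wedge z\le z$, we have $y\wedge z\notin U$. Since $y\le y\vee z$, we have $y\vee z\notin V$. The functions
$$
f_1=p1_U,\quad f_2=q1_V,\quad f_3=p1_{U^c},\quad f_4=q1_{V^c}
$$
therefore satisfy $f_1(y)f_2(z)\le f_3(y\wedge z)f_4(y\vee z)$ for all $y,z$. Under this condition, the four functions theorem [1] states that $\sum f_1\sum f_2\le\sum f_3\sum f_4$ on every finite box, hence on $\mathbb N^n$. This reads $p(U)q(V)\le(1-p(U))(1-q(V))$, that is, $p(U)+q(V)\le1$. ∎

**Theorem 2.** *Let $\mathcal C$ be a polymatroid and $\hat{\mathcal C}$ any capacity set, with $\rho$ in the interior of both. Let $1<a\le b$ and $\kappa=\log a/\log b$.*

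*(i) If $a\,\mathcal C\subset\hat{\mathcal C}\subset b\,\mathcal C$, there is a coupling such that $|\hat X\wedge X|\ge\kappa|\hat X|$ almost surely.*

*(ii) If $a\,\hat{\mathcal C}\subset\mathcal C\subset b\,\hat{\mathcal C}$, there is a coupling such that $|\hat X\vee X|\le\kappa^{-1}|\hat X|$ almost surely.*

*Proof.* Let $\Delta=\hat w/w$.

For (i), apply Lemma 2 to $(\hat\pi,\pi)$ and let $(y,z)$ be a value of the coupling. The claim is clear if $y\le z$. Otherwise, by (8),
$$
\hat w(y)w(z)>\hat w(y\wedge z)\,w(y\vee z)\ge\Delta(y\wedge z)\,w(y)w(z).
$$
Together with (3), this gives
$$
a^{-|y|}\ge\Delta(y)>\Delta(y\wedge z)\ge b^{-|y\wedge z|},
$$
so $|y\wedge z|>\kappa|y|$.

For (ii), apply Lemma 2 to $(\pi,\hat\pi)$, so that $z$ is now the value of $\hat X$. The claim is again clear if $y\le z$. Otherwise,
$$
w(y)\hat w(z)>w(y\wedge z)\,\hat w(y\vee z)\ge\Delta(y\vee z)\,w(y)w(z).
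$$
Using (3) with the two sets exchanged, we get $b^{|z|}\ge\Delta(z)>\Delta(y\vee z)\ge a^{|y\vee z|}$. ∎

Because these inequalities hold almost surely, they control tails as well as means. In case (i), for instance, $\mathbb P\{|\hat X|\ge l\}\le\mathbb P\{|X|\ge\kappa l\}$ for every $l$.

The proof of (i) also shows that *the state of a polymatroid system is stochastically non-decreasing in $\rho$*. Indeed, for $\rho'\le\rho$ the ratio of the weights is $\Delta(x)=\prod_i(\rho_i'/\rho_i)^{x_i}$, so $\Delta(y)>\Delta(y\wedge z)$ is impossible.

### 4.2 Performance metrics

Let $W(\hat\pi,\pi)$ be the Wasserstein distance, that is, the infimum of $\mathbb E|\hat X-X|$ over all couplings. It is at least $\sum_i|\hat L_i-L_i|$.

**Corollary 2.** *Let $\mathcal C$ be a polymatroid and $\hat{\mathcal C}$ a capacity set with $e^{-\epsilon}\mathcal C\subset\hat{\mathcal C}\subset e^\epsilon\mathcal C$. Let $\theta>\epsilon$, and let $\rho$ be in the interior of $e^{-\theta}\mathcal C$. There is a coupling such that, almost surely,*
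$$
\big|(\hat X-X(-\theta))^+\big|\le\frac{2\epsilon}{\theta+\epsilon}|\hat X|,\qquad
\big|(X(\theta)-\hat X)^+\big|\le\frac{2\epsilon}{\theta-\epsilon}|\hat X|.
$$
*In particular,*
$$
\frac{\theta-\epsilon}{\theta+\epsilon}\,L(\theta)\le\hat L\le\frac{\theta+\epsilon}{\theta-\epsilon}\,L(-\theta).\tag{13}
$$
*If $\theta\ge3\epsilon$, then also*
$$
W(\hat\pi,\pi)\le2\big(L(-\theta)-L(\theta)\big)+\frac{6\epsilon}\theta L.\tag{14}
$$

*Proof.* Take $a=e^{\theta-\epsilon}$ and $b=e^{\theta+\epsilon}$, so that $\kappa=(\theta-\epsilon)/(\theta+\epsilon)$. Apply Theorem 2(i) to $e^{-\theta}\mathcal C$ and Theorem 2(ii) to $e^{\theta}\mathcal C$, and glue the two couplings along $\hat X$. This gives the first claim. It also gives $\kappa|X(\theta)|\le|\hat X|\le\kappa^{-1}|X(-\theta)|$, hence (13).

If $\theta\ge3\epsilon$, then $\kappa\ge1/2$ and
$$
\begin{aligned}
\mathbb E|\hat X-X(-\theta)|&=\hat L+L(-\theta)-2\,\mathbb E|\hat X\wedge X(-\theta)|\\
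&\le L(-\theta)-(2\kappa-1)\hat L\ \le\ L(-\theta)-\kappa(2\kappa-1)L(\theta).
\end{aligned}
$$
We have $\kappa(2\kappa-1)\ge1-3(1-\kappa)\ge1-6\epsilon/\theta$. By stochastic monotonicity, the distance between the distributions of $X(-\theta)$ and $X$ is $L(-\theta)-L$. The triangle inequality and $L(\theta)\le L$ give (14). ∎

Inequality (14) reduces robustness to all perturbations of the capacity set to robustness to the overall load. For example, let $\epsilon\le1/9$ and suppose that $L(-\theta)-L(\theta)\le c\,\theta L$ at $\theta=\sqrt\epsilon$. Then
$$
\sum_i|\hat L_i-L_i|\le(2c+6)\sqrt\epsilon\,L.\tag{15}
$$

For clusters, the mean form of Theorem 2(i) can be sharpened. Section 5 shows that the resulting constant is exact.

**Theorem 3.** *Let $\mathcal C$ and $\hat{\mathcal C}$ be capacity sets of computer clusters with $a\,\mathcal C\subset\hat{\mathcal C}\subset b\,\mathcal C$, where $1<a\le b$. If $\rho$ is in the interior of $\mathcal C$, then*
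$$
\sum_{i\in I}\Big(\hat L_i-\frac{L_i}a\Big)^+\le\frac{b-a}{a(b-1)}\,\hat L .
$$

*Proof.* Fix $B\subset I$ and let $L_B=\sum_{i\in B}L_i$. Define
$$
F(s,t)=\log\sum_xw(x)\,s^{x(B)}\,t^{x(I\setminus B)},
$$
and $\hat F$ likewise. By (9), both functions are convex in $(s,t)$. By (3) and convexity,
$$
\hat F(a,a/b)-\hat F(1,1)\le F(1,1/b)-F(1/b,1/b)\le(1-1/b)\,\partial_sF(1,1/b).
$$
The derivative $\partial_sF(1,1/b)$ is the mean number of jobs in $B$ when the traffic outside $B$ is divided by $b$. By stochastic monotonicity it is at most $L_B$. On the other hand, convexity of $\hat F$ gives
$$
\hat F(a,a/b)-\hat F(1,1)\ge(a-1)\hat L_B-(1-a/b)(\hat L-\hat L_B).
$$
Combining the two inequalities yields $\hat L_B-L_B/a\le\frac{b-a}{a(b-1)}\hat L$. Take $B=\{i:\hat L_i>L_i/a\}$. ∎

### 4.3 Application to tree data networks

In the access network of [4], user $i$ has a line of rate $r_i$ and all users share a link of capacity $C$, so that $\mu(A)=\min(r(A),C)$. In the nominal system, the users form $K$ groups of sizes $n_1,\dots,n_K$, with equal rates and traffic intensities within each group. Then $L(\theta)$ is given by the recursion of [4, Theorem 3], with complexity $O(n_1\cdots n_K)$ for fixed $K$.

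Suppose that the true link capacities are within a factor $e^{\pm\epsilon_1}$ of the nominal ones, and the true intensities $\hat\rho_i$ within a factor $e^{\pm\epsilon_2}$. Replacing $\hat\rho_i$ by $\rho_i$ and stretching coordinate $i$ of the true capacity set by $\rho_i/\hat\rho_i$ leaves the stationary distribution unchanged. The stretched set is in general not a polymatroid, but Corollary 2 still applies, with $\epsilon=\epsilon_1+\epsilon_2$. The users of a group therefore need not have equal traffic.

*Numerical application.* Take $n=10^4$ users with unit access rates and traffic intensity $1/2$, and let $C=n$. Then $L(\theta)=n/(2e^\theta-1)$. Suppose each link capacity is known within a factor $e^{\pm0.001}$, so that $\Lambda\approx20$. The factor in (1) is about $4.9\times10^8$, and that of Corollary 1 is about $21$. For the total number of jobs, (13) with $\theta=0.03$ gives $0.88\,n\le\hat L\le1.14\,n$.

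### 4.4 Application to computer clusters with random assignment

We use the model of [4, Section 4.3]. There are now $K$ parts $I_1,\dots,I_K$ of $n$ classes each and $m=\lceil\beta n\rceil$ servers, with $K$ and $\beta>0$ fixed. The servers form a constant number of groups, each made of $\Omega(n)$ servers of equal capacity. We normalize the mean server capacity to $1$. Each class of $I_k$ is assigned $d_k=\omega(\log n)$ servers, uniformly at random and independently of the other classes.

Let $\hat{\mathcal C}$ be the resulting random capacity set. Its mean rank function is
$$
\mu(A)=m\Big(1-\prod_{k=1}^K(1-d_k/m)^{|A\cap I_k|}\Big),\tag{16}
$$
which defines a poly-symmetric polymatroid $\mathcal C$. By [4, Corollary 1], for each fixed $\epsilon>0$,
$$
\mathbb P\{e^{-\epsilon}\mathcal C\subset\hat{\mathcal C}\subset e^\epsilon\mathcal C\}=1-o(1/n).\tag{17}
$$

**Theorem 4.** *In this model, let $d=\min_kd_k$ and assume that $d=o(n)$ and $\max_kd_k=O(d)$. Assume that $\rho(I)=\alpha m$ for a fixed $\alpha\in(0,1)$ and that $\max_i\rho_i=o(d)$. Then $L=\Theta(n/d)$. For each $\delta>0$, with probability $1-o(1/n)$, the random cluster is stable and*
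$$
\sum_i|\hat L_i-L_i|\le W(\hat\pi,\pi)\le\delta L .
$$

The proof is in Appendix B. The condition on $\max_i\rho_i$ is automatic when the traffic is constant within each part. In that case, the poly-symmetric recursion gives the overall mean delay of the random cluster with vanishing relative error. In the same regime, the bounds of [4, Theorem 6] differ by a factor $\exp(\Omega(\epsilon n/d))$, which diverges for each fixed $\epsilon$.

## 5 Tightness

Computer clusters suffice to show that the preceding bounds are tight.

**Theorem 5.** *In each case below there are computer clusters, with capacity sets $\mathcal C$ and $\hat{\mathcal C}$, and a vector $\rho$ in the interior of both, having the stated properties.*

*(a) For any $\Lambda_0,\delta>0$: for some $\epsilon>0$ and some class $i$,*
$$
\mathcal C\subset\hat{\mathcal C}\subset e^\epsilon\mathcal C,\qquad\log\frac{G(0)}{G(\epsilon)}\le\Lambda_0,\qquad\hat L_i\ge(1+\Lambda_0-\delta)L_i .
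$$

*(b) For any $1<a<b$ and $\delta>0$: we have $a\,\mathcal C\subset\hat{\mathcal C}\subset b\,\mathcal C$ and, for some class $i$,*
$$
\hat L_i-L_i\ge\Big(\frac{b-a}{a(b-1)}-\delta\Big)\hat L .
$$

*(c) For any $0<\epsilon\le1/9$: we have $e^{-\epsilon}\mathcal C\subset\hat{\mathcal C}\subset\mathcal C$, $\rho\in\frac45\hat{\mathcal C}$ and $\hat L\ge2L$.*

*(d) For any $0<\epsilon\le1/9$: we have $e^{-\epsilon}\mathcal C\subset\hat{\mathcal C}\subset\mathcal C$ and $\hat L\ge(1+\sqrt\epsilon/10)L$, while $L(-\theta)-L(\theta)\le c_*\theta L$ for all $\theta\in[\epsilon,\sqrt\epsilon]$. Here $c_*$ is an absolute constant.*

The proof is in Appendix C. Part (a) shows that the factor $1+\Lambda$ is optimal for the mean number of jobs, even when the enclosing sets are multiples of each other as in (1).

Part (b) shows that the constant of Theorem 3 is exact. It also bounds $\mathbb E|(\hat X-X)^+|$ from below under every coupling. Since $\log(b/a)\le b/a-1$ and $\log b\ge1-1/b$, we have
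$$
1-\frac{\log a}{\log b}\le b\cdot\frac{b-a}{a(b-1)}.
$$
The unmatched fraction in Theorem 2(i) is thus optimal within a factor $b$, even in expectation.

Part (c) shows that closeness of the capacity sets alone does not make the mean delays close, even well inside the stability region. Part (d) shows that the order $\sqrt\epsilon$ in (15) is optimal. A change in the shape of the capacity set can matter much more than a dilation of the same size.

The examples extend the two-class N model of [9]. Many small classes keep a common server busy. In (b)–(d), one large class also has a dedicated server whose capacity is close to its traffic intensity. If this capacity is slightly above the traffic, the large class has a negligible backlog. If it is slightly below, the backlog grows until the class can compete for the common server.

## 6 Conclusion

We have measured how far balanced fairness is from being monotone in a polymatroid capacity set. At one queue, the worst-case loss is a factor $1+\Lambda$. In the whole system, monotonicity holds after removing a fraction of the jobs that depends only on the inclusion constants. Poly-symmetric formulas can therefore be used for nearly poly-symmetric systems of any size, with a computable error bound.

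Three questions remain open. The best unmatched fraction in Theorem 2(i) is determined only within a factor $b$. We do not know whether Theorem 1 holds when $\hat{\mathcal C}$ is not a polymatroid. Finally, Theorem 4 bounds the error summed over the classes, and we have not proved that the relative error vanishes for every class simultaneously.

## Appendix

### A Proof of Lemma 1

Formula (7) is clear for $x=0$. Let $N=|x|\ge1$. Give each of the $N$ jobs an age $u_p>0$, and let $t_i(u)$ be the largest age in queue $i$, or $0$ if this queue is empty. The image of Lebesgue measure on $\mathbb R_+^l$ under the maximum has density $lt^{l-1}$. The right-hand side of (7) therefore equals
$$
\frac1{\prod_ix_i!}\int_{\mathbb R_+^N}e^{-h(t(u))}\,du .
$$

Order the ages as $u_{(1)}>\dots>u_{(N)}>u_{(N+1)}=0$, and let $c_p$ be the queue of the $p$-th oldest job. Then
$$
h(t(u))=\sum_{p=1}^N\big(u_{(p)}-u_{(p+1)}\big)\,\mu(\{c_1,\dots,c_p\}).
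$$
Each word $c$ containing $x_i$ letters $i$, for all $i$, arises from $\prod_ix_i!$ orders. Integrating over the gaps gives
$$
\sum_c\prod_{p=1}^N\frac1{\mu(\{c_1,\dots,c_p\})}.
$$
This is the expression of $\Phi(x)$ obtained by unrolling (5), which proves (7).

For (8), we first check that $\mathsf k(l,t')\,\mathsf k(l',t)\le\mathsf k(l,t)\,\mathsf k(l',t')$ when $l<l'$ and $t<t'$. The left-hand side vanishes unless $l\ge1$ and $t>0$, and then the inequality reduces to $t^{l'-l}\le t'^{\,l'-l}$. Since $h$ is submodular, the integrand of (7) is log-supermodular jointly in $(x,t)$. Integrating out some of the variables against a product measure preserves log-supermodularity [12]. Hence $\Phi$ satisfies (8), and so does $w$. ∎

### B Proof of Theorem 4

Let $N=m/d$, which tends to infinity. Fix $z_0>1$ and $\alpha'<1$ with $z_0^2\alpha<\alpha'$. We write $\mathbb E_z$ for the stationary expectation in the polymatroid (16) under traffic $z\rho$. All estimates are uniform in $z\in[1/z_0,z_0]$.

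#### B.1 Tail of the number of jobs

Let $\rho'=z_0^2\rho$, and choose $M_0$ such that $z_0^2\alpha\le\alpha'(1-e^{-M_0})$. By (16), $\mu(A)\ge m(1-e^{-|A|/N})$. Consequently,
$$
\rho'(I)\le\alpha'\mu(A)\quad\text{if }|A|\ge M_0N,\qquad\quad\mu(A)\ge e^{-M_0}d\,|A|\quad\text{if }|A|<M_0N .
$$
Since $\max_i\rho_i=o(d)$, we have $\rho'(A)\le\alpha'\mu(A)$ for all $A$ when $n$ is large. In particular, the system is stable under $\rho'$.

Let $G'$ be its normalizing constant, and let $w'(A)$ be the total weight of the states with $I(x)=A$. By [4, Theorem 2], for $A\ne\emptyset$,
$$
(\mu(A)-\rho'(A))\,w'(A)=\sum_{i\in A}\rho_i'\,w'(A\setminus\{i\}).
$$
Let $q_j$ be the sum of the left-hand side over $|A|=j$. Then $q_1=\rho'(I)\le m$ and
$$
q_{j+1}=\sum_{|A|=j}\rho'(I\setminus A)\,w'(A)\le q_j\max_{|A|=j}\frac{\rho'(I)-\rho'(A)}{\mu(A)-\rho'(A)}.
$$
The maximum is at most $\alpha'$ if $j\ge M_0N$. Otherwise it is at most $c_0N/j$, where $c_0=e^{M_0}/(1-\alpha')$. Hence $\sum_jq_j\le me^{c_0N}/(1-\alpha')$. Since $\mu(A)-\rho'(A)\ge(1-\alpha')d$ for $A\neq\emptyset$, we get
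$$
G'\le1+\frac{Ne^{c_0N}}{(1-\alpha')^2}=e^{O(N)}.
$$
Now $\mathbb E_z[z_0^{|X|}]\le G'$. By Jensen's and Markov's inequalities, there is a constant $M$ such that
$$
\mathbb E_z|X|=O(N),\qquad\mathbb E_z\big[|X|\,1_{|X|>MN}\big]=o(1).\tag{18}
$$
Moreover, (2) gives $\rho_i\le\mu(\{i\})\,\mathbb P\{X_i>0\}$, so $L\ge\alpha m/\max_kd_k$. Thus $L=\Theta(N)$.

#### B.2 Sensitivity to the load

Since $\max_kd_k=O(d)=o(m)$, there is a constant $c_1>0$ such that, for $|A|\le MN$ and $i\in I_k\setminus A$,
$$
\mu(A\cup\{i\})-\mu(A)=d_k\prod_l(1-d_l/m)^{|A\cap I_l|}\ge c_1d.\tag{19}
$$
Let $\chi(x)=\min(|I(x)|,MN)$. By (19), the function $\mu(I(x))-c_1d\,\chi(x)$ is non-decreasing in $x$. By (2) and (6), $\mathbb E_z[\mu(I(X))]=z\alpha m$. Stochastic monotonicity then gives, for $y\le z$,
$$
\mathbb E_z[\chi(X)]-\mathbb E_y[\chi(X)]\le(z-y)N/c_1.\tag{20}
$$

If $|x|\le MN$, then (6) and (19) give $\phi_i(x)\ge c_1d$ for each active queue, so
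$$
0\le|x|-\chi(x)=\sum_i(x_i-1)^+\le\frac1{c_1d}\sum_i(x_i-1)^+\phi_i(x).
$$
By (2), the expectation of the right-hand side is $z\sum_i\rho_i\mathbb E_z[X_i]/(c_1d)=o(N)$. With (18), this shows that $\mathbb E_z|X|=\mathbb E_z[\chi(X)]+o(N)$. Hence, by (20), for $0<\theta\le\log z_0$,
$$
L(-\theta)-L(\theta)\le(e^\theta-e^{-\theta})N/c_1+o(N).
$$

#### B.3 Conclusion

Since $L=\Theta(N)$, we can fix $\theta$ so that the first term of (14) is at most $\delta L/2$ for large $n$. We then fix $\epsilon\le\theta/3$ with $6\epsilon/\theta\le\delta/2$. On the event in (17), $\rho$ is in the interior of $e^{-\theta}\mathcal C\subset\hat{\mathcal C}$, and (14) gives the result. ∎

### C Proof of Theorem 5

#### C.1 A family of clusters

There are $n+1$ classes. Each class $j\in\{1,\dots,n\}$ has traffic intensity $\varrho$ and a dedicated server of capacity $r>\varrho$. Class $0$ has traffic intensity $n\eta$ and a dedicated server of capacity $n\zeta$. All classes can also use a common server of capacity $n\beta$. All parameters are positive, and we assume that
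$$
\eta\ne\zeta,\qquad0<c<\varrho,\qquad\text{where }c=\beta-(\eta-\zeta)^+ .
$$
The cluster is stable, because $\varrho<r$ and $\eta<\zeta+\beta$.

For $E$ exponential with rate $r$, define
$$
\psi(v)=\mathbb E\big[e^{\varrho\min(E,v)}\big]=1+\varrho\int_0^ve^{-(r-\varrho)s}\,ds,\qquad\ell(v)=\varrho\,\partial_\varrho\log\psi(v).
$$
The function $\log\psi$ is bounded and has negative second derivative, and its derivative decreases from $\varrho$ to $0$. There is thus a unique $\tau>0$ with $\psi'(\tau)/\psi(\tau)=c$. It depends smoothly on the parameters and decreases with $c$.

The first expression of $\psi$ shows that $0<\ell(v)<\varrho v$ for $v>0$. Also, $\ell$ increases with $v$, because
$$
\frac{\psi(v)}{\psi'(v)}=\frac{e^{(r-\varrho)v}}\varrho+\int_0^ve^{(r-\varrho)s}\,ds
$$
decreases with $\varrho$.

**Lemma 3.** *As $n\to\infty$, we have $L_0/n\to\eta\tau1_{\eta>\zeta}$ and $(L-L_0)/n\to\ell(\tau)$.*

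*Proof.* In (9), condition on the exponential variables $U$ and $V$ of the dedicated server of class $0$ and of the common server. Then $L_0/n$ and $L_j$, for $j\geq1$, are the means of $\eta\min(u,v)$ and $\ell(v)$ under the density on $\mathbb R_+^2$ proportional to $e^{nf}$, where
$$
f(u,v)=-\zeta u-\beta v+\eta\min(u,v)+\log\psi(v).
$$
Since $\eta<\zeta+\beta$, the continuous function $f$ tends to $-\infty$ at least linearly. For fixed $v$, it is largest at $u=0$ if $\eta<\zeta$ and at $u=v$ if $\eta>\zeta$, with value $\log\psi(v)-cv$. Its unique maximizer is therefore $(0,\tau)$ or $(\tau,\tau)$, respectively. By Laplace's method, the mean of any continuous function of at most linear growth converges to its value at this point. ∎

#### C.2 Part (a)

We modify the family. Keep classes $1,\dots,n$ and their common server, with $\varrho=1$, $r=2$ and $\beta\in(0,1)$, and let $\tau$ correspond to $c=\beta$. Class $0$ now uses only one server, of capacity $s=\beta\Lambda_0/\tau$, and has a fixed traffic intensity $\rho_0<s$. In $\mathcal C$ this server is dedicated to class $0$. In $\hat{\mathcal C}$ it can serve all classes.

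The two rank functions differ only on non-empty sets that do not contain $0$. On these sets $\hat\mu=\mu+s$ and $\mu\ge n\beta$. Hence $\mathcal C\subset\hat{\mathcal C}\subset e^\epsilon\mathcal C$ with $\epsilon=s/(n\beta)$.

Under $\mathcal C$ we have $L_0=\rho_0/(s-\rho_0)$. Laplace's method in the single variable $v$ gives $L/n\to\ell(\tau)$. By (4),
$$
\log\frac{G(0)}{G(\epsilon)}\le\epsilon L\longrightarrow\frac{s\,\ell(\tau)}\beta<\Lambda_0 .
$$

Under $\hat{\mathcal C}$, let $U$ be the exponential variable of the server of class $0$, $V$ that of the common server, and $Y=\min(U,V)$. The variable $U-Y$ is independent of $Y$. It is zero with probability $s/(s+n\beta)$, and exponential with rate $s$ otherwise. Given $U$ and $V$, the weight in (9) is
$$
e^{\rho_0(U-Y)}\cdot e^{\rho_0Y}\psi(Y)^n .
$$
After weighting, the mean of $U-Y$ tends to $1/(s-\rho_0)$. The variable $Y$ has density proportional to $e^{-(s-\rho_0)v}e^{n(\log\psi(v)-\beta v)}$, so its mean tends to $\tau$. Since $T_0=U$, we obtain
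$$
\frac{\hat L_0}{L_0}\longrightarrow1+(s-\rho_0)\tau=1+\beta\Lambda_0-\rho_0\tau .
$$
Choose $\beta$ close to $1$, then $\rho_0$ small, then $n$ large.

#### C.3 Part (b)

We return to the family of Section C.1, with $\varrho=b$. The parameters $(r,\zeta,\beta)$ are $(2b,\zeta,1)$ for $\mathcal C$ and $(2ab,\hat\zeta,b)$ for $\hat{\mathcal C}$, where $\hat\zeta=a\zeta-(b-a)$. Then $\hat\mu(A)=a\mu(A)$ if $0\in A$, and $a\mu(A)\le\hat\mu(A)\le b\mu(A)$ otherwise.

Let $\zeta^*=(b-a)/(a-1)$. For $\zeta$ slightly below $\zeta^*$, we have $0<\hat\zeta<\zeta$ and $\zeta-\hat\zeta<b$. Choose $\eta\in(\hat\zeta,\zeta)$. Lemma 3 applies to both clusters and gives
$$
\frac{\hat L_0-L_0}{\hat L}\longrightarrow\frac{\eta\hat\tau}{\eta\hat\tau+\hat\ell(\hat\tau)}\ge\frac\eta{\eta+b}.
$$
As $\zeta\uparrow\zeta^*$, we have $\eta\to\zeta^*$, and the last ratio tends to $\frac{b-a}{a(b-1)}$.

#### C.4 Parts (c) and (d)

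In both clusters, take $\varrho=1$, $r=2$, $\beta=1/2$ and the same $\eta\in(0,1]$. Let
$$
\zeta=\eta+\epsilon/4,\qquad\hat\zeta=\eta-\min(\eta/2,\epsilon/4).
$$
For $A\ne\emptyset$ we have $0\le\mu(A)-\hat\mu(A)\le n\epsilon/2\le\epsilon\hat\mu(A)$. Hence $e^{-\epsilon}\mathcal C\subset\hat{\mathcal C}\subset\mathcal C$. Since $\hat c<c$, we have $\hat\tau>\tau$, and Lemma 3 gives
$$
\frac{\hat L}L\longrightarrow\frac{\eta\hat\tau+\ell(\hat\tau)}{\ell(\tau)}>1+\eta .
$$

For (c), take $\eta=1$. Then $\hat\zeta+\beta\ge5/4$, so $\rho\in\frac45\hat{\mathcal C}$.

For (d), take $\eta=\sqrt\epsilon/10$. For $|\theta|\le\sqrt\epsilon$ we have $e^{-\theta}\eta\le\eta+\epsilon/5<\zeta$ and $e^{-\theta}\in(1/2,2)$. We can thus apply Lemma 3 to $\mathcal C$ with all traffic multiplied by $e^{-\theta}$. It shows that $L(\theta)/n$ tends to the value of $\ell(\tau)$ for $\varrho=e^{-\theta}$, $r=2$ and $c=1/2$.

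This value is a smooth positive function of $\theta\in[-1/3,1/3]$ that does not depend on $\epsilon$. The convergence is uniform on $[-\sqrt\epsilon,\sqrt\epsilon]$, because $L(\theta)$ is monotone and the limit is continuous. Hence there is an absolute constant $c_*$ such that, for $n$ large enough, $L(-\theta)-L(\theta)\le c_*\theta L$ for all $\theta\in[\epsilon,\sqrt\epsilon]$. ∎
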